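\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}

\title{Short Proofs for Coding with\\ Encoding Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hachem, Wang, Fragouli and Diggavi studied binary linear encoders whose
generator matrix loses some of its ones. For independent erasures of
probability $p\le\frac12$, their main theorem gives a condition on the rate
under which minimum distance decoding has vanishing error probability. We
replace their combinatorial analysis by one application of Markov's
inequality. It yields their error bound at every blocklength, with the same
exponent and without the polynomial factor. The theorem as stated allows the
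rate to approach its threshold arbitrarily fast, a case that neither bound
settles. We close this gap by a short counting argument, which shows that for
fixed $p>0$ and fixed positive rate the condition in fact fails at all large
blocklengths. The error bound remains useful for asymptotically good codes
when $p$ is a small multiple of the inverse blocklength. We also give a short
proof of their worst-case theorem.
\end{abstract}

\section{Introduction}
An encoder built from unreliable parts may send a word other than the intended
one. Hachem, Wang, Fragouli and Diggavi \cite{HWFD} modeled this by erasing
edges in the factor graph of a generator matrix. They determined how many
adversarial erasures can be corrected. For random erasures, they gave a
sufficient condition for reliable decoding, of the form $R<-\log_2\beta$ with
an explicit quantity $\beta$. This second result is their main theorem and our
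main subject.

Faulty decoders had been analyzed earlier \cite{Varshney}. Later work on faulty
encoders suppresses errors by placing decoders inside the encoding circuit
\cite{YGK} or by computing extra parity bits \cite{Dupraz}. These papers treat
other models, and we know of no proof of the theorems of \cite{HWFD} besides
the original one.

That proof conditions on the number of bit errors, counts error patterns by a
sum of products of binomial coefficients, and applies Stirling's formula. It
then solves two nested maximization problems, with the help of an appendix of
derivative computations. We observe that $\beta^n$ is simply a value of a
Chernoff bound. Once this is seen, no enumeration, approximation or
optimization is needed. The technique is classical \cite{Chernoff,Gallager},
and the description of a pairwise error to which we apply it is due to
\cite{HWFD}; we rederive that description in a few lines. No result of
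\cite{HWFD} is assumed.

The same expression for $\beta^n$ also gives a lower bound. We use it to
complete the proof when no margin is assumed between $R$ and $-\log_2\beta$.
It shows that for a fixed erasure probability in $(0,\frac12]$ and a fixed
positive rate, the asymptotic statement is true but its hypothesis cannot be
met. The substance of the theorem is therefore the finite-length error bound.

Section~\ref{sec:formulation} recalls the model and Section~\ref{sec:results}
states the results. Sections~\ref{sec:worst} and~\ref{sec:prob} contain the
worst-case and probabilistic proofs. Section~\ref{sec:further} considers
erasure probabilities that decrease with the blocklength.

\section{Problem Formulation}\label{sec:formulation}
All definitions in this section come from \cite{HWFD}. Let
$G\in\{0,1\}^{k\times n}$ have rank $k\ge1$ and rate $R=k/n$. A message $m$ has
codeword $c=mG$. An \emph{erasure} turns a $1$ of $G$ into a $0$, and the
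receiver observes the product $r$ of $m$ with the damaged matrix.

Let $d_j^{(m)}$ be the integer $\sum_i m_iG_{ij}$. We write $c_j=1$ if it is
odd, $c_j=\bar0$ (a \emph{soft zero}) if it is even and positive, and $c_j=0$
(a \emph{hard zero}) if it is zero. Erasures cannot flip a hard zero.

\subsection{Error Models}
\subsubsection{Worst-case Erasures}
Any set of at most $\eta$ erasures may occur.

\subsubsection{Probabilistic Erasures}
The ones of $G$ are erased independently with probability $p\in(0,\frac12]$.
Given $m$, the bits of $c$ then flip independently. A bit with $d_j^{(m)}=d\ge1$
flips when an odd number of its $d$ terms are erased, which has probability
$P_d=\frac12\left(1-(1-2p)^d\right)$. Let $d^\ast$ be the largest column weight
of $G$, and put
\[
q=P_{d^\ast}\ge p,\qquad s=1-p.
\]
Since $P_d$ is nondecreasing in $d$, \emph{each bit other than a hard zero
flips with probability at most $q$, and stays unchanged with probability at
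most $s$.}

\subsection{Distances}
Set $\delta(c\to r)=\infty$ if $r$ has a $1$ at a hard zero of $c$. Otherwise,
$\delta(c\to r)$ is the Hamming distance between $c$ and $r$ as binary words.

An ordered pair $(c,c')$ of distinct codewords splits the positions into the
blocks of Table~\ref{tbl:blocks}. Let $w_i=|\Bcal_i|$ and $\alpha_i=w_i/n$. The
Hamming distance of the pair is $d_H=w_2+w_3+w_4+w_7$.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{The blocks of a pair $(c,c')$, numbered as in \cite{HWFD}.}
\label{tbl:blocks}
\centering
\begin{tabular}{|c|ccccccccc|}
\hline
$i$&1&2&3&4&5&6&7&8&9\\
\hline
$c$ on $\Bcal_i$&1&1&1&$\bar0$&$\bar0$&$\bar0$&0&0&0\\
$c'$ on $\Bcal_i$&1&$\bar0$&0&1&$\bar0$&0&1&$\bar0$&0\\
\hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:results}
\subsection{Main Result: Worst-Case Approach}
The worst-case decoder looks for a unique codeword that at most $\eta$ erasures
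can turn into $r$. Let $\eta_{\max}$ be the largest $\eta$ for which it never
fails.

\begin{theorem}[{\cite[Theorem 3.1]{HWFD}}]\label{thm:worst}
We have $\eta_{\max}=\min_{c\ne c'}\eta_0(c,c')-1$, where
\[
\eta_0(c,c')=\max\left\{w_3,\;w_7,\;\lceil d_H/2\rceil\right\}.
\]
\end{theorem}

The three cases listed in \cite{HWFD} are the three terms of this maximum.

\subsection{Main Result: Probabilistic Approach}
The minimum distance (MD) decoder returns a codeword minimizing
$\delta(c\to r)$. Let $P_e$ be its error probability, maximized over messages,
with ties counted as errors. Upper bounds on $P_e$ thus hold also for the
average error probability and for every tie-breaking rule.

For a pair $(c,c')$, define
\begin{align*}
\gamma&=\alpha_1+\alpha_2+\alpha_4+\alpha_5,\\
\tau&=\tfrac12(\alpha_2+\alpha_4+\alpha_7-\alpha_3),\\
\alpha^\ast&=\alpha_3+\frac{q}{q+s}\,\gamma,\\
\alpha_0&=\begin{cases}
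\infty&\text{if }w_7>w_2+w_3+w_4,\\
\alpha_3+\max\{\tau,0\}&\text{otherwise.}
\end{cases}
\end{align*}
With $\psi(x)=x^x$ and $\psi(0)=1$, let
\begin{equation}\label{eq:beta}
\beta(c\to c')=\begin{cases}
0&\text{if }\alpha_0=\infty,\\
q^{\alpha_3}s^{\alpha_6}(q+s)^\gamma&\text{if }\alpha^\ast\ge\alpha_0,\\
q^{\alpha_3}s^{\alpha_6}\tilde\beta&\text{otherwise,}
\end{cases}
\end{equation}
where
\[
\tilde\beta=q^\tau s^{\gamma-\tau}
\frac{\psi(\gamma)}{\psi(\tau)\,\psi(\gamma-\tau)}.
\]
These are exactly the quantities of \cite{HWFD}, with $q$, $s$ and $\tau$ as
abbreviations. Let $\beta_{\max}$ be the maximum of $\beta(c\to c')$ over
ordered pairs of distinct codewords.

\begin{theorem}[{\cite[Theorem 3.2]{HWFD}}]\label{thm:rate}
Fix $p\in(0,\frac12]$, and let $\{G_n\}$ be generator matrices of rate $R>0$
and blocklength $n\to\infty$. If every $G_n$ satisfies
\begin{equation}\label{eq:condition}
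R<-\log_2\beta_{\max},
\end{equation}
then $P_e\to0$ under MD decoding.
\end{theorem}

We derive it from two inequalities about a single matrix.

\begin{theorem}\label{thm:finite}
For every $G$ of rank $k\ge1$ and every $p\in(0,\frac12]$,
\begin{align}
P_e&\le(2^k-1)\,\beta_{\max}^n,\label{eq:upper}\\
\beta_{\max}^n&\ge p^{1/(pR)}.\label{eq:lower}
\end{align}
\end{theorem}

\subsection{Discussion: The Roles of the Two Inequalities}
The analysis in \cite{HWFD} ends with the bound
$P_e\le Cn(n+1)2^k\beta_{\max}^n$ for a constant $C$. Inequality
\eqref{eq:upper} recovers this without the polynomial factor, and
Section~\ref{sec:upper} is its entire proof.

To conclude that $P_e\to0$ from either bound, one needs some margin in
\eqref{eq:condition}: a number below $1$ that depends on $n$ need not have
$n$th power tending to $0$. This point is not addressed in \cite{HWFD}.
Inequality \eqref{eq:lower} is used only to settle it, and does so by showing
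that \eqref{eq:condition} bounds the blocklength in terms of $p$ and $R$.

\begin{remark}
The statement in \cite{HWFD} ends with the comment that $\tilde\beta<1$. This
is not needed, and it can fail. Let $p=0.1$, let $G$ have rows $(1,1)$ and
$(0,1)$, and take $c=(1,1)$ and $c'=(1,\bar0)$. Then $q=0.18$, $\gamma=1$ and
$\alpha_0=\tau=\frac14>\frac16=\alpha^\ast$, while
$\tilde\beta^2=1.115\ldots$.
\end{remark}

\section{Worst-Case Approach}\label{sec:worst}
We prove Theorem~\ref{thm:worst}. One erasure flips at most one bit, and any
bit other than a hard zero can be flipped by one erasure in its column. Hence
$\delta(c\to r)$ is the least number of erasures that turn $c$ into $r$.
Decoding therefore never fails if and only if, for all $c\ne c'$,
\[
\eta<\min_r\max\{\delta(c\to r),\,\delta(c'\to r)\}.
\]
We show that the right side equals $h=\max\{w_3,w_7,\lceil d_H/2\rceil\}$.

If both distances are finite, then $r$ vanishes on $\Bcal_3\cup\Bcal_7$. So
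they are at least $w_3$ and $w_7$ respectively, and their sum is at least
$d_H$. The larger one is thus at least $h$.

Conversely, let $r$ agree with both binary words where they coincide, and
vanish on $\Bcal_3\cup\Bcal_7$. The two distances are then $u$ and $d_H-u$. By
choosing $r$ on $\Bcal_2\cup\Bcal_4$ we can make $u$ any integer in
$[w_3,d_H-w_7]$. For $u=\min\{h,d_H-w_7\}$, both distances are at most $h$.
\hfill$\blacksquare$

\section{Probabilistic Approach}\label{sec:prob}
\subsection{The Error Probability of the MD Decoder}\label{sec:upper}
Fix a pair $(c,c')$. Let $N=n\gamma$ and $t=n\tau=d_H/2-w_3$, and define
\[
F(z)=q^{w_3}s^{w_6}\,z^{-t}(s+qz)^N,\qquad z\ge1.
\]
Note that $\alpha_0=\infty$ exactly when $t>w_2+w_4$. In all other cases
$t\le N$.

\begin{lemma}\label{lem:value}
If $\alpha_0<\infty$, then $\beta(c\to c')^n=F(z)$ for some $z\in[1,\infty]$,
where $F(\infty)$ denotes the limit.
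\end{lemma}
\begin{IEEEproof}
If $\alpha^\ast\ge\alpha_0$, take $z=1$. Otherwise $qN/(q+s)<t\le N$, and we
take $z=\frac{st}{q(N-t)}>1$. For $t<N$ we have $s+qz=sN/(N-t)$, so
\[
z^{-t}(s+qz)^N=q^ts^{N-t}\frac{N^N}{t^t(N-t)^{N-t}}=\tilde\beta^n.
\]
For $t=N$, the left side tends to $q^N=\tilde\beta^n$ as $z\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:upper}]
Encode $c$, and let $A$ be the event that $\delta(c'\to r)\le\delta(c\to r)$.
On $A$ both distances are finite, so $r$ vanishes on $\Bcal_3\cup\Bcal_6$. That
is, all bits of $\Bcal_3$ flip and no bit of $\Bcal_6$ does. Both distances are
then Hamming distances, so at least half of the $d_H$ bits in which $c$ differs
from $c'$ flip. Of these flips, $w_3$ are in $\Bcal_3$ and none is in
$\Bcal_7$. Hence at least $t$ are in $\Bcal_2\cup\Bcal_4$.

If $\alpha_0=\infty$, this is impossible and $\Pr\{A\}=0$. Otherwise, let $X$
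count the flips among the $N$ bits of
$\Bcal_1\cup\Bcal_2\cup\Bcal_4\cup\Bcal_5$. By independence and Markov's
inequality, for every $z\ge1$,
\begin{align*}
\Pr\{A\}&\le q^{w_3}s^{w_6}\Pr\{X\ge t\}\\
&\le q^{w_3}s^{w_6}z^{-t}\,\E\left[z^X\right]\le F(z),
\end{align*}
since each of the $N$ bits contributes a factor of at most $s+qz$ to
$\E[z^X]$. Lemma~\ref{lem:value} gives $\Pr\{A\}\le\beta(c\to c')^n$. Now sum
over the $2^k-1$ choices of $c'$.
\end{IEEEproof}

\subsection{A Lower Bound on $\beta_{\max}$}
\begin{IEEEproof}[Proof of \eqref{eq:lower}]
Since $q\ge p$, it suffices to find a pair with $w_3\le1/(pR)$ and
$\beta^n\ge q^{w_3}$.

\emph{Case 1: $d^\ast<1/p$.} The matrix has at most $n/p$ ones, so some row has
weight at most $1/(pR)$. Let $c$ be the codeword of the message selecting only
that row, and let $c'=0$. Only $\Bcal_3$ and $\Bcal_9$ are nonempty, and $w_3$
is the weight of the row. Thus $\alpha^\ast=\alpha_0$ and $\beta^n=q^{w_3}$.

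\emph{Case 2: $d^\ast\ge1/p$.} Here
$(1-2p)^{d^\ast-1}\le e^{-2+2p}<\frac12$, so
\[
4qs=2s-2s(1-2p)^{d^\ast}\ge2s-(1-2p)=1.
\]
There are at most $n$ columns of weight one, so some row $i$ contains the $1$
of at most $n/k=1/R$ of them. Let $c$ encode the all-ones message, and let $c'$
encode the same message with bit $i$ set to zero. The hard zeros of $c'$ are
those of $c$ together with the weight-one columns just counted, where $c$
equals $1$. Hence $w_6=w_7=0$ and $w_3\le1/R$. In particular
$\alpha_0<\infty$ and $t\le N/2$. For all $z\ge1$, the inequality of arithmetic
and geometric means gives
\[
F(z)\ge q^{w_3}\left(\frac{s}{\sqrt z}+q\sqrt z\right)^{N}
\ge q^{w_3}(4qs)^{N/2}\ge q^{w_3}.
\]
By Lemma~\ref{lem:value}, $\beta^n\ge q^{w_3}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rate}}
Let $\Delta_n=-\log_2\beta_{\max}-R$ be the margin of $G_n$ in
\eqref{eq:condition}. By \eqref{eq:upper},
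\begin{equation}\label{eq:margin}
P_e\le2^{-n\Delta_n}.
\end{equation}
Thus $P_e\to0$ whenever $n\Delta_n\to\infty$, even if $p$ varies with $n$.

For fixed $p$, the implication needs no assumption on the margin. Indeed, if
$\Delta_n>0$, then \eqref{eq:lower} gives $p^{1/(pR)}<2^{-nR}$, that is,
\begin{equation}\label{eq:length}
n<\frac{\log_2(1/p)}{pR^2}.
\end{equation}
So no sequence with $n\to\infty$ satisfies the hypothesis and violates the
conclusion, because none satisfies the hypothesis. \hfill$\blacksquare$

\section{Further Erasure Regimes}\label{sec:further}
By \eqref{eq:length}, condition \eqref{eq:condition} at a fixed positive rate
requires $p=O(n^{-1}\log n)$. We check that it does hold, with a constant
margin, when $p$ is smaller than this by a logarithmic factor.

Let $G_n$ have rate $R\in(0,1)$ and minimum Hamming distance at least $\mu n$,
where $\mu>0$. Such codes exist for small enough $\mu$ by the
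Gilbert--Varshamov bound. Suppose that $0<p\le\varepsilon/n$ with
$\varepsilon\le\mu/4$. Then $q\le d^\ast p\le\varepsilon$ and $1\le q+s\le2$.

In the second case of \eqref{eq:beta}, we have
$\alpha_3\ge\alpha_0-q\ge\mu/2-\varepsilon\ge\mu/4$. In the third case,
$\alpha_3+\tau\ge\mu/2$, and the ratio of $\psi$'s is at most $2^\gamma\le2$
because binary entropy is at most $1$. Therefore
$\beta_{\max}\le2\varepsilon^{\mu/4}$. If also
$\varepsilon<2^{-4(1+R)/\mu}$, then $\Delta_n$ is bounded below by a positive
constant, and \eqref{eq:margin} shows that $P_e$ decays exponentially in $n$.

\begin{thebibliography}{9}
\bibitem{HWFD}
J.~Hachem, I.-H.~Wang, C.~Fragouli, and S.~Diggavi, ``Coding with encoding
uncertainty,'' arXiv:1305.3733, 2013.

\bibitem{Varshney}
L.~R. Varshney, ``Performance of LDPC codes under faulty iterative decoding,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~4427--4444, 2011.

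\bibitem{YGK}
Y.~Yang, P.~Grover, and S.~Kar, ``Computing linear transformations with
unreliable components,'' arXiv:1506.07234.

\bibitem{Dupraz}
E.~Dupraz, V.~Savin, S.~K. Grandhi, E.~Popovici, and D.~Declercq, ``Practical
LDPC encoders robust to hardware errors,'' in \emph{Proc. IEEE Int. Conf.
Commun.}, 2016.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23,
pp.~493--507, 1952.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley,
1968, ch.~5.
\end{thebibliography}

\end{document}
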